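\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\Av}{\mathcal A}
\newcommand{\risk}{\mathcal R}
\newcommand{\Part}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\prior}{\mathbb P_H}
\newcommand{\eps}{\varepsilon}
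\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\|#2)}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\title{Non-Amenable Symmetries in PAC-Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that exploits a symmetry should remain accurate under transformations that were not seen in training. Recent PAC-Bayesian bounds give such a guarantee for non-compact groups and non-invariant data, but they use an operator built from the unknown data distribution. We determine for which groups a guarantee of this kind can be obtained from a sample. Our main result is that for \emph{every} non-amenable Polish group, and every action with infinitely many free orbits, some class of \emph{two} classifiers is unlearnable. For any learner and any sample size, there is a distribution on which one of the two classifiers has error at most $\eps$ under all transformations, while the learner has error at least $1/4-\eps$ under one of them. The labels are noiseless and exactly invariant. For larger finite classes the lower bound approaches $1/2$. For amenable locally compact groups, in contrast, averaging yields an equivariant learner with the usual PAC-Bayesian complexity term. For free actions of locally compact groups with measurable orbit representatives, amenability is therefore the exact dividing line. Translations, scalings and rigid motions lie on one side of it, and the Lorentz group lies on the other.
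\end{abstract}

\section{Introduction}

In many learning tasks, a group of transformations changes the pose of an input without changing its label. This knowledge is most useful when the training data cover only some poses, because it should allow us to predict in the others. For compact groups and invariant data distributions, the benefit of symmetric models is well understood \cite{lyle,elesedy,chen}. Beck and Ochs \cite{beck} removed both assumptions. They showed that a posterior can be averaged into an equivariant one without increasing its risk or its divergence from the correspondingly averaged prior.

Their average is taken over the conditional law of the pose given the orbit. For non-invariant data this law is unknown, and a sample typically contains at most one point of each orbit. Their theorem thus shows that a good equivariant model exists, and leaves open whether anything comparable can be learned.

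We study the following form of this question. Suppose that some hypothesis is accurate on the data distribution and on all of its translates under the group. Can a learner that sees only untransformed examples do as well, at the cost of a PAC-Bayesian complexity term?

We prove that the answer is negative for every non-amenable group, already for two hypotheses, where the KL term is at most $\log 2$ (Theorem~\ref{thm:main}). The learner is unrestricted, so the result covers equivariant architectures, canonicalization, ensembles, and augmentation at training or test time. For amenable groups the answer is positive, by an averaging argument of classical type (Theorem~\ref{thm:amenable}). Together, the two results characterize amenability by learnability (Corollary~\ref{cor:dichotomy}). We also show that for a non-amenable group, every invariant prior fails on some task that a single fixed classifier solves in all poses (Proposition~\ref{prop:prior}).

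\subsection{Related Work}

PAC-Bayesian bounds for symmetric models were obtained by Lyle et al.\ \cite{lyle} for compact groups and by Beck and Ochs \cite{beck} in general. Shao, Montasser and Blum \cite{shao} studied PAC learning with invariant labels when the training and test distributions agree. The worst-case risk over transformed distributions that we use is due to Montasser, Shao and Abbe \cite{msa}. They bound its sample complexity by the VC dimension of the hypotheses composed with the transformations. For a specially chosen family of transformations, they prove that this is necessary for proper learners, and they leave improper learners open. Our lower bound applies to all learners, and both the group and its action are prescribed.

Amenability entered statistics through the Hunt--Stein theorem. Bondar and Milnes \cite{bondar} survey the theorem and its limits, and Orbanz \cite{orbanz} gives a modern treatment. Section~\ref{sec:amenable} combines this averaging idea with canonicalization \cite{kaba}. The classical counterexamples for non-amenable groups show that an invariant rule can be worse than a non-invariant one. They do not suffice here, since we must also defeat every non-invariant learner.

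Our proof uses Furstenberg's boundary theory \cite{glasner}. For discrete groups, Lemma~\ref{lem:contract} and the classifier of Proposition~\ref{prop:prior} are essentially the strongly completely syndetic sets of Kennedy, Raum and Salomon \cite{krs}. The random walk of Lemma~\ref{lem:walk} is built by the method of Kaimanovich and Vershik \cite{kv}, as adapted by Hartman and Kalantar \cite{hk}. Second-moment bounds for planted models are standard \cite{ingster}, also for paths hidden in trees \cite{arias}. The new ingredient is the learning problem of Appendix~\ref{app:main}, in which the learner cannot tell where the pose of a test input ends and the transformation applied to it begins.

\subsection{Preliminaries and Notations}

Throughout, $\G$ is a Polish group acting measurably on standard Borel spaces $\X$ and $\Y$. An orbit is \emph{free} if its points have trivial stabilizers. A function $f\colon\X\to\Y$ is equivariant if $f(g\cdot x)=g\cdot f(x)$. The loss $\ell\colon\Y\times\Y\to[0,1]$ is measurable and satisfies $\ell(g\cdot y,g\cdot y')=\ell(y,y')$. When we speak of \emph{classifiers}, we mean measurable functions into $\Y=\{0,1\}$, with the trivial action and the $0$-$1$ loss.

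A hypothesis class $\Hyp$ is a standard Borel space of functions with jointly measurable evaluation. For a distribution $D$ on $\X\times\Y$, the risk is $\risk_D(f)=\E_{D}[\ell(f(X),Y)]$, and $\hat\risk_S(f)$ is the empirical risk on a sample $S$. We write $\Q[F]=\int F\,d\Q$ and $[N]=\{1,\dots,N\}$. Total variation distance is normalized to lie in $[0,1]$.

\begin{theorem}[McAllester \cite{mcallester}]\label{thm:mcallester}
Fix a prior $\prior$. With probability at least $1-\delta$ over $S\sim D^{\otimes n}$, every distribution $\Q$ on $\Hyp$ satisfies $\Q[\risk_D]\le \Q[\hat\risk_S]+\Delta_n(\Q)$, where
\[
\Delta_n(\Q):=\sqrt{\frac{\KL{\Q}{\prior}+\log\frac1\delta+\log n+2}{2n-1}}\,.
\]
\end{theorem}

The group $\G$ is \emph{amenable} if each of its continuous actions on a non-empty compact Hausdorff space has an invariant probability measure. Compact groups, solvable groups and the Euclidean groups are amenable. The Lorentz group $\mathrm{SO}^+(1,3)$, the groups $\mathrm{GL}_d(\R)$ for $d\ge2$, and non-abelian free groups are not. We need one classical fact for each case. Below, $\lambda s$ is the image of a measure $\lambda$ under $g\mapsto gs$.

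\begin{theorem}[Reiter's property; see {\cite[Appendix G]{bekka}}]\label{thm:reiter}
If $\G$ is locally compact and amenable, then for every compact $E\subset\G$ and $\eps>0$ there is a probability measure $\lambda$ on $\G$ with $\TV{\lambda s-\lambda}\le\eps$ for all $s\in E$.
\end{theorem}

A \emph{boundary} of $\G$ is a compact Hausdorff space with a continuous action such that the weak$^*$ closure of the orbit of any Radon probability measure contains every Dirac measure.

\begin{theorem}[Furstenberg; see {\cite[Chapter III]{glasner}}]\label{thm:furstenberg}
A non-amenable topological group has a boundary with more than one point.
\end{theorem}

\section{Problem Setup}

For $g\in\G$, let $gD$ be the law of $(g\cdot X,g\cdot Y)$ when $(X,Y)\sim D$. The \emph{worst-pose risk} of a hypothesis and of a posterior are
\[
\risk^\G_D(f):=\sup_{g\in\G}\risk_{gD}(f),\qquad
\risk^\G_D(\Q):=\sup_{g\in\G}\Q[\risk_{gD}]\,.
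\]
A \emph{learner} $A$ maps a sample $S$ and an input $x$ measurably to a distribution $A(S,x)$ on $\Y$. The risks of the randomized predictor $A(S)$ are defined in the same way. In classification, $A$ has \emph{invariant outputs} if $A(S,g\cdot x)=A(S,x)$ for all $S$, $g$ and $x$.

\begin{definition}
A class $\Hyp$ is \emph{learnable} on a family of distributions if for every $\eps>0$ there are $n$ and a learner $A$ such that every $D$ in the family satisfies
\[
\E_{S\sim D^{\otimes n}}\big[\risk^\G_D(A(S))\big]\le\inf_{f\in\Hyp}\risk^\G_D(f)+\eps\,.
\]
\end{definition}

\begin{remark}
The worst-pose risk equals the ordinary risk if $D$ is invariant or the predictor is equivariant. For non-invariant data, the benchmark cannot be replaced by $\inf_f\risk_D(f)$, even for the group of order two. To see this, let $f$ take both values on each of many orbits, and let $D$ use one randomly chosen point of each orbit, labelled by $f$. Then $\risk_D(f)=0$, but on an unseen orbit every learner has error $1/2$ on average over the two poses.
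\end{remark}

The upper bound will hold for all distributions. The lower bounds use only the following ones, which satisfy the data assumption of \cite{beck} without noise.

\begin{definition}
A distribution on $\X\times\{0,1\}$ is \emph{clean} if it is finitely supported and $Y=f^*(X)$ almost surely for some invariant classifier $f^*$.
\end{definition}

Section~\ref{sec:amenable} establishes the guarantee for amenable groups. Section~\ref{sec:nonamenable}, which contains the main result, shows that it extends to no other group.

\section{Amenable Symmetries}\label{sec:amenable}

In this section we adopt the free action and the orbit representatives of \cite{beck}.

\begin{assumption}\label{ass:free}
The group $\G$ is locally compact and acts freely on $\X$, and there is a Borel set $\X_\varphi$ that meets each orbit exactly once.
\end{assumption}

Each input is then uniquely of the form $x=\pi_\G(x)\cdot\pi_\varphi(x)$, with \emph{pose} $\pi_\G(x)\in\G$ and representative $\pi_\varphi(x)\in\X_\varphi$. Both maps are measurable by \cite[Corollary 15.2]{kechris}.

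\begin{definition}
For $f\in\Hyp$ and $u\in\G$, let $f^u(x):=\pi_\G(x)u^{-1}\cdot f(u\cdot\pi_\varphi(x))$. For a probability measure $\lambda$ on $\G$, the \emph{averaged posterior} $\Av_\lambda\Q$ draws $(f,u)\sim\Q\otimes\lambda$ and predicts with $f^u$.
\end{definition}

\begin{lemma}\label{lem:average}
Suppose Assumption~\ref{ass:free} holds. Then every $f^u$ is equivariant, and
\[
\risk^\G_D(\Av_\lambda\Q)=\Av_\lambda\Q[\risk_D]\le\risk_D^\G(\Q)+\E_D\TV{\lambda\pi_\G(X)-\lambda}.
\]
\end{lemma}

\begin{proof}
Equivariance follows from $\pi_\G(g\cdot x)=g\pi_\G(x)$ and $\pi_\varphi(g\cdot x)=\pi_\varphi(x)$, and it gives the equality. Fix $f,x,y$ and put $s=\pi_\G(x)$. By invariance of the loss,
\[
F(u):=\ell(f^u(x),y)=\ell\big(f(u\cdot\pi_\varphi(x)),us^{-1}\cdot y\big),
\]
so $F(gs)=\ell(f(g\cdot x),g\cdot y)$. Hence $\lambda[F]\le\int\ell(f(g\cdot x),g\cdot y)\,\lambda(dg)+\TV{\lambda s-\lambda}$. Now integrate over $f\sim\Q$ and $(x,y)\sim D$.
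\end{proof}

\subsection{PAC-Bayesian Bound}

Let $\G$ be amenable, and write it as an increasing union of compact sets $E_1,E_2,\dots$. By Theorem~\ref{thm:reiter}, choose $\lambda_r$ with $\TV{\lambda_rs-\lambda_r}\le1/n$ for all $s\in E_r$. The learner receives $2n$ examples. It sets $\lambda=\lambda_r$ for the least $r$ such that $E_r$ contains the poses of the first $n$ inputs. On the remaining sample $S$, it chooses a posterior $\hat\Q$ that minimizes
\[
\Phi(\Q):=\Av_\lambda\Q[\hat\risk_S]+\Delta_n(\Q)
\]
to within $1/n$. This can be done measurably, since the infimum is approached by Gibbs posteriors with rational temperatures.

\begin{theorem}\label{thm:amenable}
Suppose Assumption~\ref{ass:free} holds and $\G$ is amenable. For every prior, every $D$ and every fixed $\Q$, with probability at least $1-3\delta$,
\begin{equation}\label{eq:oracle}
\risk^\G_D(\Av_\lambda\hat\Q)\le\Phi(\hat\Q)\le\risk^\G_D(\Q)+2\Delta_n(\Q)+\frac{2+\log\frac1\delta}{n}\,.
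\end{equation}
\end{theorem}

\begin{proof}
The measure $\lambda$ is independent of $S$, and $\KL{\Q'\otimes\lambda}{\prior\otimes\lambda}=\KL{\Q'}{\prior}$ for all $\Q'$. Theorem~\ref{thm:mcallester}, applied on $\Hyp\times\G$, therefore gives the first inequality with probability at least $1-\delta$. By Hoeffding's inequality, $\Av_\lambda\Q[\hat\risk_S]\le\Av_\lambda\Q[\risk_D]+\Delta_n(\Q)$ with probability at least $1-\delta$.

Put $\theta=\log(1/\delta)/n$, and consider the largest $r$, if there is one, with $\Prob(\pi_\G(X)\notin E_r)>\theta$. The first $n$ poses all lie in this $E_r$ with probability at most $e^{-n\theta}=\delta$. Outside this event, the last term in Lemma~\ref{lem:average} is at most $\theta+1/n$. These estimates and $\Phi(\hat\Q)\le\Phi(\Q)+1/n$ give the second inequality.
\end{proof}

\section{Non-Amenable Symmetries}\label{sec:nonamenable}

Non-amenable groups need not contain free subgroups \cite{monod}, so a construction on trees would not cover them all. We work instead with a random walk that forgets its starting point uniformly, but does not settle at a deterministic limit. The next lemma is the only place where the proof of the main theorem uses non-amenability. For a sequence of partitions $\Part_d$, we write $\xi\sim_d\xi'$ if $\xi$ and $\xi'$ lie in the same cell of $\Part_d$.

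\begin{lemma}\label{lem:chain}
Let $\G$ be non-amenable. Then $\G$ acts continuously on a compact metric space $\B$ with finite Borel partitions $\Part_1,\Part_2,\dots$, each refining the previous one and with maximal cell diameter tending to zero, for which the following holds. There are a probability measure $\mu$ concentrated on a countable subset of $\G$ and a random sequence $\omega=(\zeta_0,\sigma_1,\zeta_1,\sigma_2,\dots)$, with $\zeta_t\in\B$ and $\sigma_t\in\G$, such that:
\begin{enumerate}
\item[(a)] The $\sigma_t$ are independent with law $\mu$, and $\zeta_{t-1}=\sigma_t\zeta_t$. For every $t$, the tail $(\zeta_t,\sigma_{t+1},\zeta_{t+1},\dots)$ has the law of $\omega$ and is independent of $(\sigma_1,\dots,\sigma_t)$.
\item[(b)] For every $d$, we have $\sup_{\xi,\xi'\in\B}\mu^{*t}\{a: a\xi\not\sim_d a\xi'\}\to0$ as $t\to\infty$.
\item[(c)] $\Prob(\zeta_0=\zeta_t)\to0$ as $t\to\infty$.
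\end{enumerate}
\end{lemma}

The proof is postponed to Appendix~\ref{app:walk}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\G$ be a non-amenable Polish group whose action on $\X$ has infinitely many free orbits. There is a class $\Hyp$ of two classifiers such that for every $n$, every $\eps>0$ and every learner $A$, there are a clean distribution $D$ and an element $g\in\G$ with
\[
\min_{f\in\Hyp}\risk^\G_D(f)\le\eps
\qquad\text{and}\qquad
\E_{S\sim D^{\otimes n}}\big[\risk_{gD}(A(S))\big]\ge\frac14-\eps\,.
\]
For every $K$, the same holds for a class of at most $2^K$ classifiers with $\frac14$ replaced by $\frac12-\frac1{2\sqrt K}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The idea is as follows. Each orbit carries a nested random pattern on $\B$. On its odd levels the classifiers agree and display an apparent label, and on its even levels they disagree. The pose of an example is a piece of random walk that zooms into a cell of an odd level, and the apparent label of this cell is the true one. Along a hidden direction $\zeta$, shared by all examples, the pattern continues for several more levels. On the even ones, the good classifier keeps the true label.

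The transformation $g$ continues the walk in the direction $\zeta$. A test input therefore shows one long walk through a chain of independent apparent labels, and the learner must guess at which step the pose ended. Each guess determines a candidate for $\zeta$, which the learner could check on the training sample. However, each apparent label comes with so many candidates that these checks are uninformative.
\end{remark}

The next statement concerns models and priors that are required to be symmetric. They fail even against one classifier, and even on the training distribution. We call a prior on classifiers \emph{invariant} if, for $f\sim\prior$, the finite-dimensional distributions of $(f(g\cdot x))_{x\in\X}$ do not depend on $g$. This includes all priors on invariant classifiers, and thresholded centered Gaussian processes with a kernel satisfying $k(g\cdot x,g\cdot x')=k(x,x')$.

\begin{proposition}\label{prop:prior}
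Under the hypotheses of Theorem~\ref{thm:main}, there is a classifier $f_0$ with the following properties for every $\eps\in(0,1/2)$.
\begin{enumerate}
\item[(a)] For every $n$ and every learner $A$ with invariant outputs, some clean $D$ satisfies $\risk_D^\G(f_0)\le\eps$ and $\E[\risk_D(A(S))]\ge\frac12-\eps$.
\item[(b)] For every invariant prior $\prior$ and every $M<\infty$, some clean $D$ satisfies $\risk_D^\G(f_0)\le\eps$ and $\Q[\risk_D]\ge\frac12-\eps$ for all $\Q$ with $\KL{\Q}{\prior}\le M$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:prior}.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Suppose Assumption~\ref{ass:free} holds and there are infinitely many orbits. For classification, the following are equivalent.
\begin{enumerate}
\item[(i)] The group $\G$ is amenable.
\item[(ii)] For every prior, $n$ and $\delta$, there is a learner with invariant outputs, using $2n$ examples, whose worst-pose risk is at most the right-hand side of \eqref{eq:oracle} with probability at least $1-3\delta$, for each $D$ and $\Q$.
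\item[(iii)] Every finite class is learnable on all distributions.
\item[(iv)] Every class of two classifiers is learnable on clean distributions.
\item[(v)] Every class of one classifier is learnable on clean distributions by learners with invariant outputs.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:amenable} shows that (i) implies (ii). With a uniform prior and $\delta=1/n$, statement (ii) implies (iii) and (v), and (iii) contains (iv). If (i) fails, then (iv) fails by Theorem~\ref{thm:main} and (v) fails by Proposition~\ref{prop:prior}(a).
\end{proof}

\subsection{Discussion of the Contribution}

Theorem~\ref{thm:main} is consistent with \cite{beck}, and it shows how much information their averaging operator contains. Our hard distributions have one support point in each orbit that they use, and their operator extends the prediction at this point to the whole orbit. It therefore turns one of our two classifiers into an invariant classifier of risk at most $\eps$, at a KL cost of at most $\log2$. Without access to the operator, no sample size guarantees an expected worst-pose risk below $1/4$. The theorem also excludes guarantees with a multiplicative approximation factor, because the benchmark can be made arbitrarily small.

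The lower bound has three limitations. First, its classes are constructed for the purpose. Classes whose composition with $\G$ has finite VC dimension remain learnable for any group \cite{msa}. Second, it concerns uniform sample complexity, so the hard distribution depends on $n$. Third, it does not classify actions with only finitely many free orbits. We also do not claim that the constant $1/4$ is optimal.

\section{Example: The Lorentz Group}

The experiments of \cite{beck} use $\mathrm{SO}(2)$, $\mathrm{SO}(3)$, $\mathrm{SE}(2)$, $\R_+$ and $\mathrm{SO}^+(1,3)$. Only the last group is non-amenable. It acts freely on tuples of four-momenta that span $\R^4$, so Theorem~\ref{thm:main} applies to the classification of events with four or more particles.

The simpler effect in Proposition~\ref{prop:prior}(a) can be seen with a linear classifier of one spacelike vector $x=(x_0,\vec x)$. Fix labels $y_1,\dots,y_N$. Draw $j$ uniformly from $[N]$ and $\vec e$ uniformly from the unit sphere of $\R^3$, and set
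\[
X=j\,\big((2y_j-1)\sinh r,\ \vec e\,\cosh r\big),\qquad Y=y_j\,.
\]
The hyperboloid $|\vec x|^2-x_0^2=j^2$ is a single orbit, so the label is invariant and an invariant model sees only $j$. On average over uniformly random labels, every learner with invariant outputs has risk at least $\frac12(1-n/N)$.

Now let $f_0(x)=\mathbf 1\{x_0>0\}$. For each $g$, the time component of $g\cdot x$ is a positive multiple of $x_0+\langle\vec v,\vec x\rangle$ for some $|\vec v|<1$. Since $\langle\vec v,\vec e\,\rangle$ is uniform on $[-|\vec v|,|\vec v|]$, we obtain $\risk^\G_D(f_0)\le\frac12(1-\tanh r)$. For $r=3$, the sign of the time component thus has error below $0.25\%$ in every reference frame.

\section{Conclusion}

For free actions of locally compact groups with measurable representatives and infinitely many orbits, PAC-Bayesian guarantees extend to unseen poses exactly when the group is amenable. In that case an equivariant learner attains them without knowing the distribution of poses. Otherwise they fail for every learner, already on two classifiers. A natural next problem is to find the corresponding criterion for actions with large stabilizers.

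\section*{Impact Statement}

This paper is theoretical. It identifies the symmetry groups for which robustness to unseen transformations requires assumptions beyond the size of the hypothesis class.

\appendix

\section{Appendix: Proof of Theorem~\ref{thm:main}}\label{app:main}

We first construct a learning problem on an auxiliary space. We then show that one classifier is accurate in every pose, that the training sample hides the direction $\zeta$, and that every learner errs on a transformed input. Finally, we transfer the problem to $\X$ and make the distributions clean.

\subsection{Construction}

Fix integers $n,K\ge1$ and $M\ge2$, and set
\[
\eps=1/M,\qquad I=KM,\qquad J=I+K,\qquad C=(2/\eps)^{2K},\qquad \delta=\eps^2(1+C)^{-n}.
\]
The classifiers are indexed by a set $\W$ of binary sequences $h=(h_1,h_2,\dots)$. We treat two cases together. In the \emph{constant case}, $\W$ consists of the two constant sequences. In the \emph{periodic case}, it consists of the $2^K$ sequences of period $K$. Take the objects of Lemma~\ref{lem:chain}, fix $\xi_0\in\B$, and write $w_t=\sigma_1\cdots\sigma_t$.

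\paragraph{Scales.}
By Lemma~\ref{lem:chain}(a) and (c), there is an integer $b$ with $b^{-2}\sum_{r,r'\in[b]}\Prob(\zeta_r=\zeta_{r'})\le\delta/2$. For each $\alpha\in[J]\times[M]$, in lexicographic order, we choose an index $d_\alpha$ larger than all earlier indices, then a set $T_\alpha$ of $b$ consecutive positive integers, and then an index $d'_\alpha>d_\alpha$. We require that for all $t\in T_\alpha$, with $a\sim\mu^{*t}$ independent of $\omega$,
\begin{align}
\Prob(a\xi\not\sim_{d_\alpha}a\xi')&\le\delta\qquad\text{for all }\xi,\xi'\in\B,\label{eq:merge}\\
b^{-2}\sum_{r,r'\in[b]}\Prob(a\zeta_r\sim_{d'_\alpha}a\zeta_{r'})&\le\delta.\label{eq:split}
\end{align}
Lemma~\ref{lem:chain}(b) gives \eqref{eq:merge} if $T_\alpha$ starts late enough. As $d'_\alpha\to\infty$, the left-hand side of \eqref{eq:split} decreases to $b^{-2}\sum_{r,r'}\Prob(\zeta_r=\zeta_{r'})$, because $a$ acts injectively and the cell diameters tend to zero. Since $T_\alpha$ is finite, \eqref{eq:split} holds for large $d'_\alpha$. The intervals $(d_\alpha,d'_\alpha]$ are pairwise disjoint.

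\paragraph{Patterns.}
A \emph{schedule} $q\in[M]^J$ selects $2J$ successively finer partitions, called \emph{levels}. Level $2j-1$ is $\Part_{d_{(j,q_j)}}$, and level $2j$ is $\Part_{d'_{(j,q_j)}}$. A \emph{pattern} $z$ consists of a schedule and a mark in $\{0,1,*\}$ for each pair of a level and a cell of that level. The set $\Z$ of patterns is finite.

Let $z_l(\xi)$ be the mark of the level-$l$ cell that contains $\xi$. The \emph{depth} of $\xi$ is the largest $l\in\{0,\dots,2J\}$ such that none of $z_1(\xi),\dots,z_l(\xi)$ equals $*$. For $h\in\W$ and a point $\xi$ of depth $l$, put
\[
\operatorname{col}_{z,h}(\xi)=
\begin{cases}
0,& l=0,\\
z_l(\xi),& l\text{ odd},\\
z_l(\xi)\oplus h_{l/2},& l>0\text{ even},
\end{cases}
\]
where $\oplus$ is addition modulo two. The auxiliary input space is $\G\times\Z$, with the action and the classifiers
\[
g\cdot(a,z)=(ag^{-1},z),\qquad f_h(a,z)=\operatorname{col}_{z,h}(a\xi_0).
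\]

\paragraph{Distributions.}
For $\zeta\in\B$ and $h\in\W$, we generate an example in three steps.
\begin{enumerate}
\item Draw the \emph{latent variables}. These are independent uniform elements $q\in[M]^J$, $i\in[I]$ and $k\in\{0,\dots,K-1\}$, then a uniform $t\in T_{(i,q_i)}$, and then $a\sim\mu^{*t}$. They also include two bit strings $(y_j)_{j\le J}$ and $(c_j)_{j\le J}$, independent of each other and of the rest. The $y_j$ are independent fair bits. The $c_j$ are independent fair bits in the periodic case, and they all equal one fair bit in the constant case.
\item Put $m=i+k<J$ and $y=y_i$. Define a word $v=(v_1,\dots,v_{2m+1})$ by
\[
v_{2j-1}=y_j\ \ (j\le m),\qquad
v_{2j}=\begin{cases}c_j,&j<i,\\ y\oplus h_j,& i\le j\le m,\end{cases}
\qquad v_{2m+1}=*\,.
\]
\item Give all cells of the schedule $q$ independent \emph{background marks} with law $\beta(*)=1-\eps$ and $\beta(0)=\beta(1)=\eps/2$. For each $l\le2m+1$, overwrite the mark of the level-$l$ cell containing $a\zeta$ by $v_l$. Call the resulting pattern $z$.
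\end{enumerate}
Let $D_{\zeta,h}$ be the law of $((a,z),y)$. It is concentrated on a fixed countable set and depends measurably on $\zeta$.

\subsection{One Classifier Is Accurate in Every Pose}

\begin{lemma}\label{lem:good}
For all $\zeta\in\B$ and $h\in\W$, we have $\risk^\G_{D_{\zeta,h}}(f_h)\le3\eps$.
\end{lemma}

\begin{proof}
Fix $g\in\G$ and put $\xi=g^{-1}\xi_0$, so that $f_h(g\cdot(a,z))=\operatorname{col}_{z,h}(a\xi)$. The levels at which $a\xi$ and $a\zeta$ share a cell form an initial segment $\{1,\dots,L\}$, possibly empty. We exclude three events.

The first is $L<2i-1$. By \eqref{eq:merge}, it has probability at most $\delta\le\eps$.

The second is that $L=2j-1$ for some $j>i$. On this event, the least $d$ with $a\xi\not\sim_da\zeta$ lies in $(d_{(j,q_j)},d'_{(j,q_j)}]$. Condition on $(i,q_i,a)$. This fixes $d$, which belongs to at most one interval $(d_\alpha,d'_\alpha]$. The event thus requires one specified coordinate $q_j$ with $j>i$ to take one specified value. That coordinate is still uniform, so the probability is at most $1/M=\eps$.

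The third is that $L<2J$ and $z_{L+1}(a\xi)\ne*$. The cell in question does not contain $a\zeta$, so it carries a background mark. The probability is at most $\eps$.

Outside these events, the depth of $a\xi$ is $\min(L,2m)$, and the marks of $a\xi$ up to this depth are those of $v$. The depth is either $2i-1$ or a number $2j$ with $i\le j\le m$. In the first case the color is $v_{2i-1}=y$. In the second it is $v_{2j}\oplus h_j=y$.
\end{proof}

\subsection{The Training Sample Hides the Direction}

Define a reference distribution $D_0$ by changing step 3. Only the levels $l\le2i-1$ are overwritten, and they are overwritten along $a\xi_0$ instead of $a\zeta$. This distribution depends on neither $\zeta$ nor $h$.

\begin{lemma}\label{lem:hide}
For every $h\in\W$ and every set $T$ of $b$ consecutive positive integers,
\[
\E_\omega\TV{\frac1b\sum_{r\in T}D_{\zeta_r,h}^{\otimes n}-D_0^{\otimes n}}\le\eps\,.
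\]
\end{lemma}

\begin{proof}
We regard all distributions as joint laws of the latent variables and the pattern, which can only increase total variation distances. Let $D'_{\zeta,h}$ be obtained by overwriting the levels $l\le2i-1$ along $a\xi_0$ and the levels $2i\le l\le2m+1$ along $a\zeta$. This produces the same pattern as step 3 whenever $a\xi_0$ and $a\zeta$ share their cell at level $2i-1$. Hence \eqref{eq:merge} gives
\begin{equation}\label{eq:prime}
\TV{D_{\zeta,h}^{\otimes n}-(D'_{\zeta,h})^{\otimes n}}\le n\delta\le\eps/2\,.
\end{equation}
The density of $D'_{\zeta,h}$ with respect to $D_0$ is
\[
\Lambda_\zeta=\prod_{l=2i}^{2m+1}\frac{\mathbf 1\{z_l(a\zeta)=v_l\}}{\beta(v_l)}\,.
\]
It has $2k+2\le2K$ factors, so $\Lambda_\zeta\le C$. Under $D_0$ and given the latent variables, it has mean one. If $a\zeta$ and $a\zeta'$ lie in different cells at level $2i$, then they do so at all later levels. In that case $\Lambda_\zeta$ and $\Lambda_{\zeta'}$ involve disjoint sets of marks and are conditionally independent. Let $p(\zeta,\zeta')$ be the probability, over the latent variables, that $a\zeta$ and $a\zeta'$ share their cell at level $2i$. Then
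\[
\E_{D_0}[\Lambda_\zeta\Lambda_{\zeta'}]\le1+C\,p(\zeta,\zeta').
\]
By convexity, $(1+Cp)^n-1\le(1+C)^np$ for $p\in[0,1]$. Therefore
\[
\chi^2\Big(\frac1b\sum_{r\in T}(D'_{\zeta_r,h})^{\otimes n}\,\Big\|\,D_0^{\otimes n}\Big)
=\frac1{b^2}\sum_{r,r'\in T}\big(\E_{D_0}[\Lambda_{\zeta_r}\Lambda_{\zeta_{r'}}]\big)^n-1
\le\frac{(1+C)^n}{b^2}\sum_{r,r'\in T}p(\zeta_r,\zeta_{r'}).
\]
The sequences $(\zeta_r)_{r\in T}$ and $(\zeta_r)_{r\in[b]}$ have the same law. By \eqref{eq:split}, the expectation of the right-hand side over $\omega$ is at most $(1+C)^n\delta=\eps^2$. Total variation is at most $\frac12\sqrt{\chi^2}$, so Jensen's inequality and \eqref{eq:prime} complete the proof.
\end{proof}

\subsection{Every Learner Errs on a Transformed Input}

Put $e_K=\frac12-\frac1{2\sqrt K}$. Let $e^*=e_K$ in the periodic case and $e^*=e_K/2$ in the constant case.

\begin{lemma}\label{lem:error}
There is a random triple $(\zeta,h,g)$ such that every learner $A$ on $\G\times\Z$ satisfies
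\[
\E\big[\risk_{gD_{\zeta,h}}(A(S))\big]\ge e^*-3\eps,
\]
where $S\sim D_{\zeta,h}^{\otimes n}$ given the triple.
\end{lemma}

\begin{proof}
Let $t_{\max}$ be the largest element of $\bigcup_\alpha T_\alpha$. Draw independently a copy $\omega'=(\zeta'_0,\sigma'_1,\dots)$ of $\omega$, a uniform $h\in\W$, and a uniform $\tau\in[Mt_{\max}]$. Set $\zeta=\zeta'_0$ and $g=(\sigma'_1\cdots\sigma'_\tau)^{-1}$. The expectation in the lemma is the probability that the learner, given $S$ and $(a\sigma'_1\cdots\sigma'_\tau,z)$, fails to predict $y$, where $((a,z),y)\sim D_{\zeta,h}$ is a fresh test example. From now on, the latent variables are those of this test example.

\emph{Joining the pose and the transformation.}
By Lemma~\ref{lem:chain}(a), the same experiment can be generated as follows. Draw $q,i,k,t,(y_j),(c_j),h,\tau$ and the background marks as before, and draw $\omega$ independently of them. Let $a=w_t$, and let $\omega'$ be the tail of $\omega$ from time $t$. Then
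\[
\zeta=\zeta_t,\qquad a\zeta=\zeta_0,\qquad a\sigma'_1\cdots\sigma'_\tau=w_{t+\tau}\,.
\]
In particular, the test pattern is overwritten along $\zeta_0$, and its construction does not involve $t$. Let
\[
V=\big(\omega,q,i,k,(y_j),(c_j),h,z\big).
\]
Given $V$, the time $t$ is uniform on $T_{(i,q_i)}$. Given $(V,t)$, the sample $S$ has law $D_{\zeta_t,h}^{\otimes n}$. The variable $\tau$ is independent of $(V,t,S)$.

\emph{Removing the sample.}
Since $t\le t_{\max}$, the laws of $(V,S,t+\tau)$ and $(V,S,\tau)$ are within total variation $\eps$. At a cost of $\eps$, we may therefore present the test input $(w_\tau,z)$. The conditional law of $S$ given $V$ is $b^{-1}\sum_{r\in T_{(i,q_i)}}D_{\zeta_r,h}^{\otimes n}$, and $(q,i,h)$ is independent of $\omega$. By Lemma~\ref{lem:hide}, at a further cost of $\eps$, we may replace $S$ by a sample from $D_0^{\otimes n}$ that is independent of $(V,\tau)$.

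After both changes, the learner's input is a function of the word $v$ and of the tuple formed by $S$, $\tau$, $\omega$, $q$ and the background marks. This tuple is independent of $(v,y)$. It remains to show that every rule for predicting $y$ from $v$ has error at least $e^*-\eps$.

\emph{Predicting the label from the word.}
Suppose first that only $m$ and $y_1,\dots,y_m$ are observed. The event $K\le m\le I$ has probability $(I-K+1)/I\ge1-\eps$. For each such $m$, the index $k$ is conditionally uniform on $\{0,\dots,K-1\}$, and $y=y_{m-k}$. Let $\bar y$ be the mean of the $K$ fair bits $y_{m-K+1},\dots,y_m$. The conditional error is at least
\[
\E\min(\bar y,1-\bar y)=\tfrac12-\E\big|\bar y-\tfrac12\big|\ge e_K\,.
\]
The overall error is thus at least $e_K-\eps$.

We now account for the even letters of $v$. In the periodic case, $h_i,\dots,h_m$ are at most $K$ consecutive entries of a uniform $K$-periodic sequence, so they are independent fair bits. Given $(i,k,(y_j))$, the letters $v_2,v_4,\dots,v_{2m}$ are therefore independent fair bits. They carry no information beyond $m$, and the error is at least $e_K-\eps$.

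In the constant case, $c_1$ and $y\oplus h_1$ are two independent fair bits, and they are independent of $(i,k,(y_j))$. Reveal both to the predictor. With probability $1/2$ they agree, and then all even letters equal their common value, whatever $i$ is. On this event the previous bound applies, so the error is at least $\frac12(e_K-\eps)\ge e^*-\eps$.
\end{proof}

\subsection{Clean Distributions on the Given Input Space}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Carry out the construction for all parameter triples $\gamma=(n,K,M)$, keeping $K$ fixed in the periodic case. There are countably many triples $(\gamma,z,r)$ in which $z$ is a pattern for $\gamma$ and $r$ is a positive integer. Choose points $x_{\gamma,z,r}\in\X$ in distinct free orbits. The map $a\mapsto a^{-1}\cdot x_{\gamma,z,r}$ is a Borel isomorphism onto a Borel orbit \cite[Corollary 15.2]{kechris}, and it carries the action $a\mapsto ag^{-1}$ to the given action. For $h\in\W$, define
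\[
\tilde f_h(a^{-1}\cdot x_{\gamma,z,r})=f_h(a,z),
\]
and let $\tilde f_h$ vanish on all other orbits. The class $\Hyp=\{\tilde f_h:h\in\W\}$ depends on neither $n$ nor $\eps$.

Fix $\gamma$ and a learner $A$ on $\X$. Draw $(\zeta,h,g)$ as in Lemma~\ref{lem:error}, and then $N$ independent examples $((a^{(r)},z^{(r)}),y^{(r)})$ from $D_{\zeta,h}$. Let $D$ be uniform on the $N$ labelled points
\[
\big((a^{(r)})^{-1}\cdot x_{\gamma,z^{(r)},r},\ y^{(r)}\big),\qquad r\in[N].
\]
These points lie in distinct orbits, so $D$ is clean.

The quantity $\risk^\G_D(\tilde f_h)$ is the worst-pose risk of $f_h$ under the empirical measure of the $N$ examples. Since $D_{\zeta,h}$ is discrete, this empirical measure converges to it almost surely in total variation. By Lemma~\ref{lem:good}, for large $N$ we have $\risk^\G_D(\tilde f_h)\le4\eps$ with probability at least $1-\eps$.

Now draw $n$ training points and one test point from $D$. For large $N$, their indices $r$ are distinct with probability at least $1-\eps$. Given $(\zeta,h,g)$ and any distinct indices, the underlying examples are independent with law $D_{\zeta,h}$. A learner on $\G\times\Z$ can simulate $A$ in this situation by drawing distinct indices itself. Lemma~\ref{lem:error} therefore gives $\E[\risk_{gD}(A(S))]\ge e^*-4\eps$, where the expectation includes the choice of $(D,g)$.

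Since risks are at most one, some realization of $(D,h,g)$ satisfies both
\[
\risk^\G_D(\tilde f_h)\le4\eps\qquad\text{and}\qquad\E_{S\sim D^{\otimes n}}[\risk_{gD}(A(S))]\ge e^*-5\eps\,.
\]
Taking $M$ large proves the statement for $2^K$ classifiers. In the constant case we may also take $K$ large, so that $e^*$ approaches $1/4$. This proves the statement for two classifiers.
\end{proof}

\section{Appendix: A Uniformly Contracting Random Walk}\label{app:walk}

Let $\G$ be non-amenable. By Theorem~\ref{thm:furstenberg}, it has a boundary that carries a non-constant continuous real function $F$. The map $g\mapsto F\circ g$ is norm continuous and $\G$ is separable, so the translates of $F$ generate a separable invariant unital $C^*$-algebra. Its spectrum $\B$ is a compact metrizable factor with more than one point. It is again a boundary, because probability measures lift along the factor map. We fix a metric $\operatorname{dist}$ on $\B$.

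\begin{lemma}\label{lem:contract}
For every non-empty open $U\subset\B$ and $\delta>0$, there is a finitely supported probability measure $\nu$ on $\G$ with $\nu\{a:a\xi\in U\}\ge1-\delta$ for all $\xi\in\B$.
\end{lemma}

\begin{proof}
Choose $\xi_1\in U$ and a continuous $F\colon\B\to[0,1]$ that vanishes outside $U$ and has $F(\xi_1)=1$. It suffices to show that the convex hull of $\{F\circ a:a\in\G\}$ meets the open convex set $\{F'\in C(\B):\min F'>1-\delta\}$. Otherwise, the Hahn--Banach theorem separates the two sets by a non-zero functional. This functional is bounded below on the second set, so it is positive, and we may normalize it to a probability measure $\rho$. Separation gives $\rho[F\circ a]\le1-\delta$ for all $a$. This is impossible, because the Dirac measure at $\xi_1$ lies in the closure of the orbit of $\rho$.
\end{proof}

\begin{lemma}\label{lem:walk}
There are a probability measure $\mu$ concentrated on a countable subset of $\G$ and an atomless probability measure $\eta$ on $\B$ such that $\mu*\eta=\eta$ and, for every $\theta>0$,
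\begin{equation}\label{eq:uniform}
\lim_{t\to\infty}\ \sup_{\xi,\xi'\in\B}\mu^{*t}\{a:\operatorname{dist}(a\xi,a\xi')>\theta\}=0\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $g_1,g_2,\dots$ be dense in $\G$, and put $t_k=k2^k$. We define finitely supported measures $\mu_k$ recursively. Let $W_k$ be the finite set of products of at most $t_k$ elements of the supports of $\mu_1,\dots,\mu_{k-1}$, including the empty product. Choose a non-empty open $U_k\subset\B$ such that $wU_k$ has diameter at most $1/k$ for all $w\in W_k$. Take $\nu_k$ from Lemma~\ref{lem:contract} for $U_k$ and $1/k$. Let $\mu_k$ draw $g_k$ with probability $1/k$, and draw from $\nu_k$ otherwise. Then $\mu_k\{a:a\xi\notin U_k\}\le2/k$ for all $\xi$. Set $\mu=\sum_{k\ge1}2^{-k}\mu_k$.

Let $t\ge t_k$. Generate each of the steps $\sigma_1,\dots,\sigma_t$ by first drawing the index of a component of $\mu$. With probability at least $1-e^{-k}$, one of the first $t_k$ steps has index at least $k$. Let $\sigma_j$ be the first such step, and let $k'\ge k$ be its index. Then $\sigma_1\cdots\sigma_{j-1}\in W_k\subset W_{k'}$. Condition on all indices and on all steps other than $\sigma_j$. With probability at least $1-4/k$, the step $\sigma_j$ maps both $\sigma_{j+1}\cdots\sigma_t\xi$ and $\sigma_{j+1}\cdots\sigma_t\xi'$ into $U_{k'}$. In that case the images of $\xi$ and $\xi'$ under $\sigma_1\cdots\sigma_t$ are within distance $1/k$. This proves \eqref{eq:uniform}.

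The Markov--Kakutani theorem gives a probability measure $\eta$ with $\mu*\eta=\eta$. Suppose that it has atoms, and let $O$ be the finite set of atoms of maximal mass. The identity $\eta\{\xi\}=\sum_a\mu\{a\}\,\eta\{a^{-1}\xi\}$ shows that $a^{-1}O=O$ whenever $\mu\{a\}>0$. This covers all $g_k$, so $O$ is $\G$-invariant by continuity. The uniform measure on $O$ is then invariant, which is impossible on a boundary with more than one point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Take $\mu$ and $\eta$ from Lemma~\ref{lem:walk}. For each $d$, cover $\B$ by finitely many open balls of radius at most $1/d$ whose topological boundaries are $\eta$-null. Let $\Part_d$ be generated by the balls of the first $d$ covers. Then $\eta$-almost every point lies in the interior of its cell.

(a) For a finite horizon $N$, draw $\sigma_1,\dots,\sigma_N\sim\mu$ and $\zeta_N\sim\eta$ independently, and put $\zeta_{t-1}=\sigma_t\zeta_t$. These laws are consistent in $N$ because $\mu*\eta=\eta$, so Kolmogorov's extension theorem defines $\omega$. Up to any horizon $N$, the tail from time $t$ is built by the same rule from $(\sigma_{t+1},\dots,\sigma_N,\zeta_N)$. This gives both its law and its independence of $(\sigma_1,\dots,\sigma_t)$.

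(b) Let $a\sim\mu^{*t}$ and $\zeta\sim\eta$ be independent, so that $a\zeta\sim\eta$. If $a\xi\not\sim_da\zeta$, then either $\operatorname{dist}(a\xi,a\zeta)>\theta$, or the closed ball of radius $\theta$ around $a\zeta$ leaves the cell of $a\zeta$. The probability of the second event does not depend on $t$ or $\xi$, and it tends to zero with $\theta$. For fixed $\theta$, the probability of the first tends to zero uniformly in $\xi$ by \eqref{eq:uniform}. Applying this to both $\xi$ and $\xi'$ proves (b).

(c) Let $\zeta\sim\eta$ be independent of $\omega$, and put $w_t=\sigma_1\cdots\sigma_t$. The pair $(\zeta_t,\zeta)$ is independent of $w_t$, and $(\zeta_t,w_t\zeta)$ has law $\eta\otimes\eta$. Since $\zeta_0=w_t\zeta_t$,
\[
\Prob(\zeta_0=\zeta_t)\le\Prob\big(\operatorname{dist}(w_t\zeta_t,w_t\zeta)>\theta\big)+(\eta\otimes\eta)\{\operatorname{dist}\le\theta\}.
\]
The first term tends to zero as $t\to\infty$ by \eqref{eq:uniform}. The second tends to zero with $\theta$ because $\eta$ is atomless.
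\end{proof}

\section{Appendix: Proof of Proposition~\ref{prop:prior}}\label{app:prior}

Let $\B$ be as in Appendix~\ref{app:walk}. Fix $\xi_0\in\B$, disjoint non-empty open sets $U_0,U_1\subset\B$, and points $x_1,x_2,\dots$ in distinct free orbits of $\X$. Define $f_0(a^{-1}\cdot x_j)=\mathbf 1\{a\xi_0\in U_1\}$, and let $f_0$ vanish elsewhere. For $y\in\{0,1\}$, take $\nu_y$ from Lemma~\ref{lem:contract} for $U_y$ and $\eps$.

Given labels $y_1,\dots,y_N$ and elements $g_1,\dots,g_N\in\G$, let $D$ be the law of $(g_ja^{-1}\cdot x_j,\,y_j)$, where $j$ is uniform on $[N]$ and $a\sim\nu_{y_j}$. This distribution is clean. For any $g\in\G$, the prediction of $f_0$ on the transformed input is $\mathbf 1\{ag_j^{-1}g^{-1}\xi_0\in U_1\}$. It equals $y_j$ with probability at least $1-\eps$, so $\risk_D^\G(f_0)\le\eps$.

(a) Let every $g_j$ be the identity, and let the $y_j$ be independent fair bits. With probability at least $1-n/N$, the orbit $j$ of the test point does not occur in $S$. The prediction of a learner with invariant outputs then has law $A(S,x_j)$, which is independent of $y_j$. The average risk is at least $\frac12(1-n/N)$. It remains to take $N$ large and to fix suitable labels.

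(b) Let $e_x\in L^2(\prior)$ be the evaluation $f\mapsto f(x)$. By invariance of the prior, $g\,e_x:=e_{g\cdot x}$ defines an action by linear isometries on the closed span of the $e_x$. Put
\[
\psi=\frac1{2N}\sum_{j\in[N]}\int e_{a^{-1}\cdot x_j}\,(\nu_0-\nu_1)(da).
\]
An invariant vector has the same inner product with $e_x$ for all $x$ in one orbit, so it is orthogonal to every $g\psi$. As in the ergodic theorem of Alaoglu and Birkhoff \cite{alaoglu}, the element of least norm in the closed convex hull of $\{g\psi:g\in\G\}$ is unique and hence invariant. It is therefore orthogonal to itself and equals zero. Consequently, some finitely supported probability measure $\lambda$ satisfies $\|\int g\psi\,\lambda(dg)\|^2\le1/N$.

Draw the fair bits $y_j$ and the elements $g_j\sim\lambda$ independently. For fixed $f$, the risk $\risk_D(f)$ is an average of $N$ independent variables in $[0,1]$, and its mean is $\frac12+\int(g\psi)(f)\,\lambda(dg)$. Hence
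\[
\E\,\prior\big[(\risk_D-\tfrac12)^2\big]\le\frac1{4N}+\frac1N\le\frac2N\,.
\]
Fix a realization $D$ for which $\prior[(\risk_D-\frac12)^2]\le 2/N$. By Markov's inequality, the set $E=\{f:\risk_D(f)<\frac{1-\eps}2\}$ has prior mass at most $8/(N\eps^2)$. If $\KL{\Q}{\prior}\le M$, the data-processing inequality gives
\[
\Q(E)\le\frac{M+\log2}{\log(N\eps^2/8)}\le\eps
\]
for large $N$. Therefore $\Q[\risk_D]\ge\frac12(1-\eps)^2\ge\frac12-\eps$. \qed

\end{document}
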